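# On the Brézis–Haraux Formula with a Nonmonotone Linear Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a bounded linear operator on a finite direct sum of real Hilbert spaces. We determine when $\operatorname{ran}(A+B)$ and $A(\operatorname{dom}B)+\operatorname{ran}B$ have the same closure and the same relative interior for every block-diagonal $B$ with maximally monotone, $3^*$-monotone blocks. This happens if and only if $A$ is blockwise row sufficient, both at vectors and along weakly null sequences. For irreducible scalar matrices acting on $m$ copies of a $d$-dimensional space, the formula forces monotonicity, up to a weighting of the blocks, exactly when $m<(d+1)(d+2)/2$.

**Keywords.** Brézis–Haraux theorem; diagonal stability; monotone operator; range; row sufficient matrix.

**2020 Mathematics Subject Classification.** 47H05; 47J05; 90C33.

In [6, Theorem 8] Bùi deduced from a lemma of Brézis and Haraux [4] a formula for the range of a composite monotone operator. Apply it on a finite direct sum of Hilbert spaces, with the coordinate maps as the linear operators in the composition. For a monotone bounded linear operator $A$, it gives
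$$
\operatorname{ran}(A+B)\simeq A(\operatorname{dom}B)+\operatorname{ran}B \tag{1}
$$
for every block-diagonal $B$ whose blocks are maximally monotone and $3^*$-monotone. Here $C\simeq D$ means that $\overline C=\overline D$ and $\operatorname{rint}C=\operatorname{rint}D$, where $\operatorname{rint}$ is the interior relative to the closed affine hull.

This note determines how far the monotonicity of the bounded linear operator $A$ can be weakened in this statement. With one block, it cannot be weakened at all. With several blocks, the exact condition is a Hilbert space form of the row sufficiency of Cottle, Pang, and Venkateswaran [7] (Theorem 9). It is met by some operators which are monotone for no scalar product. For irreducible scalar couplings, we then find the exact number of blocks at which (1) first holds for an operator that no reweighting of the blocks makes monotone (Theorem 15).

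Throughout, $K=\{1,\dots,m\}$, the real Hilbert space $\mathcal H$ is the orthogonal direct sum of nonzero closed subspaces $(\mathcal H_k)_{k\in K}$, and $A\colon\mathcal H\to\mathcal H$ is linear and bounded. A monotone operator $B$ is *$3^*$-monotone* if
$$
(\forall z\in\operatorname{dom}B)(\forall s\in\operatorname{ran}B)\quad\inf_{(x,u)\in\operatorname{gra}B}\langle x-z\mid u-s\rangle>-\infty.
$$
We use three standard facts from [3]. A monotone operator $M$ is maximally monotone if and only if $\mathrm{Id}+M$ is surjective (Minty). The sum of two maximally monotone operators is maximally monotone if one of them has full domain. The subdifferential of a proper lower semicontinuous convex function is maximally monotone and $3^*$-monotone.

**Notation 1.** Let $S\subset K$. We write $\mathcal H_S=\bigoplus_{k\in S}\mathcal H_k$, and $x_k$ and $x_S$ for the projections of $x\in\mathcal H$ onto $\mathcal H_k$ and $\mathcal H_S$. Sequences are indexed by superscripts, and $\mathbb R^m$ is ordered componentwise. For a bounded linear $T\colon\mathcal H\to\mathcal H$, set
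$$
T_S\colon\mathcal H_S\to\mathcal H_S\colon x\mapsto(Tx)_S,\qquad q_k(T,x)=\langle x_k\mid (Tx)_k\rangle,\qquad q(T,x)=\big(q_k(T,x)\big)_{k\in K}.
$$
The class $\mathscr M$ consists of the products $M=M_1\times\dots\times M_m$ of maximally monotone operators $M_k\colon\mathcal H_k\to2^{\mathcal H_k}$. The subclass $\mathscr B$ consists of those whose factors are also $3^*$-monotone. For $M\in\mathscr M$, we denote by $M_S$ the product of $(M_k)_{k\in S}$, and we set
$$
W(A,M)=\Big\{Az+s\ \Big|\ (z,s)\in\mathcal H\times\mathcal H,\ \inf_{(x,u)\in\operatorname{gra}M}\langle x-z\mid u-s\rangle>-\infty\Big\}. \tag{2}
$$

The infimum in (2) is the sum of the corresponding infima over the blocks. The Fitzpatrick function [10]
$$
F_k\colon(z,s)\mapsto\langle z\mid s\rangle-\inf_{(x,u)\in\operatorname{gra}M_k}\langle x-z\mid u-s\rangle
$$
is convex and lower semicontinuous on $\mathcal H_k\times\mathcal H_k$, and it equals the scalar product on $\operatorname{gra}M_k$. Hence $W(A,M)$ is a convex set containing $\operatorname{ran}(A+M)$.

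**Definition 2.** A bounded linear operator $T\colon\mathcal H\to\mathcal H$ is:

(i) *row sufficient* if $q(T^*,v)\leqslant0$ implies $q(T^*,v)=0$;

(ii) *essentially row sufficient* if $v^n\rightharpoonup0$ and $q(T^*,v^n)\to\gamma\leqslant0$ imply $\gamma=0$;

(iii) *of type $P_0$* if, for every $h\neq0$, there exists $k\in K$ such that $h_k\neq0$ and $q_k(T,h)\geqslant0$;

(iv) *irreducible* if $T(\mathcal H_S)\subset\mathcal H_S$ only for $S=\varnothing$ and $S=K$.

**Remark 3.** Let $T\colon\mathcal H\to\mathcal H$ be linear and bounded.

(i) The first three properties in Definition 2 pass from $T$ to $T_S$, and the fourth passes from $T$ to $T^*$. If $T$ is row sufficient, then $T^*$ is of type $P_0$.

(ii) If $e^n\rightharpoonup0$ and $h\in\mathcal H$, then $q(T,h+e^n)-q(T,e^n)\to q(T,h)$.

(iii) Suppose that $q(T^*,v)\leqslant0$. Set $\lambda_k=-q_k(T^*,v)/\|v_k\|^2$ if $v_k\neq0$, and $\lambda_k=1$ otherwise. Let $B^v\in\mathscr B$ have the factors $\lambda_k\mathrm{Id}+N_{\mathbb Rv_k}$, where $N$ denotes the normal cone operator. If $(x,u)\in\operatorname{gra}B^v$, then $x_k=t_kv_k$ for some $t_k\in\mathbb R$, and
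$$
\langle v\mid Tx+u\rangle=\sum_{k\in K}t_k\big(q_k(T^*,v)+\lambda_k\|v_k\|^2\big)=0.
$$
Thus $\operatorname{ran}(T+B^v)\subset\{v\}^\perp$.

We begin with three auxiliary results.

**Lemma 4.** *Let $M$ be a maximally monotone operator on a real Hilbert space $\mathcal G$, let $(\bar x,\bar u)\in\operatorname{gra}M$, let $a,v\in\mathcal G$, and let $t>0$. Then there exists $(x,u)\in\operatorname{gra}M$ such that*
$$
\max\{\|x-\bar x\|,\|u-\bar u\|\}\leqslant t\|a+v\|\quad\text{and}\quad\langle a\mid x-\bar x\rangle+\langle v\mid u-\bar u\rangle\geqslant t\langle a\mid v\rangle.
$$
*In particular, if $(x,u)\mapsto\langle a\mid x\rangle+\langle v\mid u\rangle$ is bounded above on $\operatorname{gra}M$, then $\langle a\mid v\rangle\leqslant0$.*

*Proof.* By Minty's theorem, there exists $(\bar x+\xi,\bar u+\eta)\in\operatorname{gra}M$ with $\xi+\eta=t(a+v)$. Since $\langle\xi\mid\eta\rangle\geqslant0$, the norms of $\xi$, $\eta$, and $\xi-\eta$ are at most $t\|a+v\|$. Therefore
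$$
\begin{aligned}
\langle a\mid\xi\rangle+\langle v\mid\eta\rangle
&=\tfrac12\langle a+v\mid\xi+\eta\rangle+\tfrac12\langle a-v\mid\xi-\eta\rangle\\
&\geqslant\tfrac t2\|a+v\|\big(\|a+v\|-\|a-v\|\big)\\
&\geqslant\tfrac t4\big(\|a+v\|^2-\|a-v\|^2\big)=t\langle a\mid v\rangle.
\end{aligned}
$$
Letting $t\to+\infty$ gives the last assertion. $\square$

The first two items of the next lemma are Hilbert space versions of familiar facts on $P_0$-matrices; see [14] and [9, Section 3.5].

**Lemma 5.** *Let $T\colon\mathcal H\to\mathcal H$ be a bounded linear operator of type $P_0$. Then:*

*(i) For every $M\in\mathscr M$ and every $\varepsilon>0$, the operator $T+\varepsilon\mathrm{Id}+M$ is surjective.*

*(ii) $T^*$ is of type $P_0$.*

*(iii) If $T$ is irreducible, $e^n\rightharpoonup0$, and $q(T,e^n)\to\gamma\leqslant0$, then $\gamma=0$.*

*Proof.* (i): There exists $c>0$ such that
$$
(\forall h\in\mathcal H)\quad\max_{k\in K}\big(q_k(T,h)+\varepsilon\|h_k\|^2\big)\geqslant c\|h\|^2. \tag{3}
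$$
Otherwise there are unit vectors $h^n$ such that, for every $k$, $\|h^n_k\|$ converges to some $r_k$ and $\limsup q_k(T,h^n)\leqslant-\varepsilon r_k^2$. Replacing by $0$ the components with $r_k=0$ changes $h^n$ by a sequence that tends strongly to $0$. For large $n$, the resulting vector violates the $P_0$ property.

For $t\geqslant\varepsilon$, set $G_t=T+t\,\mathrm{Id}+M$. By (3) and the monotonicity of each $M_k$, the inclusions $w\in G_tx$ and $w'\in G_tx'$ imply $c\|x-x'\|\leqslant\|w-w'\|$. If $t>\|T\|$, then $x\mapsto(t\,\mathrm{Id}+M)^{-1}(w-Tx)$ is a strict contraction for every $w$, so $G_t$ is surjective. If $G_t$ is surjective and $|t-t'|\leqslant c/2$, then $x\mapsto G_t^{-1}(w+(t-t')x)$ is a strict contraction, so $G_{t'}$ is surjective. We reach $t=\varepsilon$ in finitely many steps.

(ii): Otherwise there exists $v\neq0$ such that $q_k(T^*,v)<0$ whenever $v_k\neq0$. All the numbers $\lambda_k$ in Remark 3(iii) are then positive, so $T+B^v$ is surjective by (i). This is impossible, since its range is orthogonal to $v$.

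(iii): Suppose that $J=\{k\in K\mid\gamma_k<0\}$ is nonempty. For $J\subset S\subset K$, the set
$$
O_S=\big\{h\in\mathcal H_S\ \big|\ (\forall k\in S\setminus J)\ q_k(T,h)<0\big\}
$$
is open in $\mathcal H_S$, and $O_J=\mathcal H_J$. Assume that $O_S\neq\varnothing$ and $S\neq K$. Since $O_S$ spans $\mathcal H_S$, irreducibility provides $h\in O_S$ and $j\notin S$ with $(Th)_j\neq0$. As
$$
q_j\big(T,h-t(Th)_j\big)=-t\|(Th)_j\|^2+O(t^2),
$$
we have $h-t(Th)_j\in O_{S\cup\{j\}}$ for small $t>0$. By induction, there exists $h\in O_K$. Fix $t$ so large that all the entries of $q(T,h)+t^2\gamma$ are negative. By Remark 3(ii), the same is true of $q(T,h+te^n)$ for large $n$. This violates the $P_0$ property. $\square$

**Lemma 6.** *Let $V$ be a closed vector subspace of $\mathcal H$. Then there exist closed vector subspaces $Y_k\subset\mathcal H_k$ such that $Y=\bigoplus_{k\in K}Y_k$ satisfies $V\cap Y=\{0\}$ and $V+Y=\mathcal H$.*

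*Proof.* We show by induction on $m$ that every bounded linear surjection $T$ from $\mathcal H$ onto a Hilbert space $\mathcal G$ restricts to a bijection from such a subspace $Y$ onto $\mathcal G$. The lemma is the case of the projection onto $V^\perp$.

For $m=1$, take $Y=(\ker T)^\perp$. For $m>1$, let $T^{(k)}$ be the restriction of $T$ to $\mathcal H_k$, and choose $c>0$ such that $\|T^*g\|^2\geqslant2c\|g\|^2$ on $\mathcal G$. Let $Z$ be the spectral subspace of $T^{(1)}T^{(1)*}$ for $[c,+\infty[$. Then $Y_1=T^{(1)*}(Z)$ is closed, and $T$ maps it bijectively onto $Z$.

For $g\in Z^\perp$ we have $\sum_{k\geqslant2}\|T^{(k)*}g\|^2\geqslant c\|g\|^2$. Hence $\operatorname{proj}_{Z^\perp}\circ\,T$ maps $\mathcal H_{K\setminus\{1\}}$ onto $Z^\perp$. By induction, it maps some $Y_2\oplus\dots\oplus Y_m$ bijectively onto $Z^\perp$. Thus $T\colon Y\to Z\oplus Z^\perp$ is block triangular with bijective diagonal blocks. $\square$

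The next lemma is the key estimate. It lets us replace some factors of $M$ by the identity and perturb the corresponding components of $w$ by large amounts. Given $M\in\mathscr M$, $S\subset K$, and an integer $n\geqslant1$, set
$$
C_{k,n}=\big\{(z,s)\in\mathcal H_k\times\mathcal H_k\ \big|\ \|z\|\leqslant n,\ \|s\|\leqslant n,\ F_k(z,s)\leqslant n^2\big\}.
$$
Let $D_{S,n}$ be the set of pairs $(z,s)\in\mathcal H\times\mathcal H$ such that
$$
(\forall k\in K\setminus S)\ \ (z_k,s_k)\in C_{k,n}\qquad\text{and}\qquad(\forall k\in S)\ \ z_k=s_k\ \text{ and }\ \|z_k\|\leqslant n.
$$
The set $W_{S,n}=\{Az+s\mid(z,s)\in D_{S,n}\}$ is convex and weakly compact. Note that $C_{k,n}$ contains every $(x,u)\in\operatorname{gra}M_k$ with $\|x\|\leqslant n$ and $\|u\|\leqslant n$.

**Lemma 7.** *Suppose that $A$ is row sufficient and essentially row sufficient. Let $M\in\mathscr M$, $w\in\operatorname{int}W(A,M)$, $S\subset K$, and $\rho\geqslant0$. Then there exists an integer $\ell\geqslant1$ such that*
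$$
(\forall y\in\mathcal H_S)(\forall g\in\mathcal H)\quad\big[\,\|y\|\leqslant\rho\ \text{ and }\ \|g\|\leqslant1/\ell\,\big]\ \Rightarrow\ w+y+g\in W_{S,\ell}.
$$

*Proof.* The closed convex sets $W_{\varnothing,n}$ increase to $W(A,M)$. By Baire's theorem, one of them has an interior point $w'$. For small $t>0$, the point $w+t(w-w')$ also lies in one of them. By convexity, some $W_{\varnothing,n_0}$ contains the closed ball with center $w$ and some radius $\delta>0$. Fix $(\bar x,\bar u)\in\operatorname{gra}M$ and increase $n_0$ so that $\|\bar x\|\leqslant n_0$ and $\|\bar u\|\leqslant n_0$. For $n\geqslant n_0$, set
$$
\sigma_{k,n}(v)=\max_{(z,s)\in C_{k,n}}\big(\langle(A^*v)_k\mid z\rangle+\langle v_k\mid s\rangle\big).
$$

Suppose that the conclusion fails. For every $n\geqslant n_0$, separation yields a unit vector $v^n$ such that
$$
\sum_{k\notin S}\sigma_{k,n}(v^n)+n\sum_{k\in S}\|(A^*v^n)_k+v^n_k\|\leqslant\langle v^n\mid w\rangle+\rho\|v^n_S\|+\frac1n. \tag{4}
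$$
Set $\kappa=n_0(\|A\|+1)$. Testing at $(\bar x_k,\bar u_k)$ gives $\sigma_{k,n}(v^n)\geqslant-\kappa$. Since the right-hand side of (4) is bounded, there exists $\beta\in\mathbb R$ such that
$$
(\forall k\notin S)\ \ \sup_n\sigma_{k,n}(v^n)\leqslant\beta\qquad\text{and}\qquad(\forall k\in S)\ \ (A^*v^n)_k+v^n_k\to0. \tag{5}
$$
Pass to a subsequence along which $v^n\rightharpoonup v$ and $q(A^*,v^n)\to\gamma$. We claim that $\gamma\leqslant0$ and $q(A^*,v)\leqslant0$.

For $k\in S$, (5) gives
$$
\gamma_k=-\lim\|v^n_k\|^2\quad\text{and}\quad q_k(A^*,v)=-\|v_k\|^2. \tag{6}
$$
Now let $k\notin S$ and $t>0$. Apply Lemma 4 to $M_k$ and the vectors $(A^*v^n)_k$ and $v^n_k$. For $n\geqslant n_0+t(\|A\|+1)$, the point it provides lies in $C_{k,n}$, and therefore $t\,q_k(A^*,v^n)\leqslant\beta+\kappa$. Letting $n\to+\infty$ and then $t\to+\infty$ gives $\gamma_k\leqslant0$. Moreover, each $(x,u)\in\operatorname{gra}M_k$ lies in $C_{k,n}$ for large $n$, so $\langle(A^*v)_k\mid x\rangle+\langle v_k\mid u\rangle\leqslant\beta$. By Lemma 4, $q_k(A^*,v)\leqslant0$. This proves the claim.

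Row sufficiency now gives $q(A^*,v)=0$. Hence $q(A^*,v^n-v)\to\gamma$ by Remark 3(ii), and essential row sufficiency gives $\gamma=0$. By (5) and (6), $v^n_S\to0$ and $(A^*v^n)_S\to0$. In view of (4),
$$
\langle v^n\mid w\rangle+\delta\leqslant\sum_{k\in K}\sigma_{k,n_0}(v^n)\leqslant\sum_{k\notin S}\sigma_{k,n}(v^n)+o(1)\leqslant\langle v^n\mid w\rangle+o(1),
$$
which is absurd. $\square$

**Proposition 8.** *Suppose that $A$ is row sufficient and essentially row sufficient, and let $M\in\mathscr M$. Then $\operatorname{int}W(A,M)\subset\operatorname{ran}(A+M)$.*

*Proof.* Let $w\in\operatorname{int}W(A,M)$. By Remark 3(i) and Lemma 5(ii), $A$ is of type $P_0$. We argue by induction on $m$. The first case below does not use the induction hypothesis and includes $m=1$.

*Case 1: $A$ is irreducible.* By Lemma 5(i), there exist $(x^n,u^n)\in\operatorname{gra}M$ such that
$$
Ax^n+n^{-1}x^n+u^n=w. \tag{7}
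$$
Set $r^n_k=(\|x^n_k\|^2+\|u^n_k\|^2)^{1/2}$. Pass to a subsequence along which each $(r^n_k)_n$ either is bounded, or is positive and tends to $+\infty$. Let $S$ be the set of indices of the first kind. We show that $S=K$.

Suppose not. The sequence $y^n=(x^n-u^n-n^{-1}x^n)_S$ is bounded, say by $\rho$. Let $\ell$ be given by Lemma 7, and set $\tau=1/(\ell m(\|A\|+1))$. Define $d^n,e^n\in\mathcal H_{K\setminus S}$ by
$$
(\forall k\notin S)\quad d^n_k=\tau u^n_k/r^n_k\quad\text{and}\quad e^n_k=\tau x^n_k/r^n_k.
$$
Since $\|Ad^n+e^n\|\leqslant1/\ell$, there exists $(z^n,s^n)\in D_{S,\ell}$ such that $Az^n+s^n=w+y^n+Ad^n+e^n$. Set $h^n=x^n-z^n+d^n$. By (7),
$$
Ah^n=s^n-u^n-n^{-1}x^n-y^n-e^n.
$$
For $k\in S$, this reads $(Ah^n)_k=-h^n_k$, so that $q_k(A,h^n)=-\|h^n_k\|^2$. For $k\notin S$, the inclusion $(z^n_k,s^n_k)\in C_{k,\ell}$ gives $\langle x^n_k-z^n_k\mid u^n_k-s^n_k\rangle\geqslant-2\ell^2$. Hence
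$$
\begin{aligned}
-q_k(A,h^n)&=\langle x^n_k-z^n_k+d^n_k\mid u^n_k-s^n_k+e^n_k\rangle+n^{-1}\langle x^n_k-z^n_k+d^n_k\mid x^n_k\rangle\\
&\geqslant\tau r^n_k-2\ell^2-2\ell\tau-\tau^2-(\ell+\tau)^2/4\ \to\ +\infty.
\end{aligned}
$$
For large $n$, the vector $h^n$ therefore violates the $P_0$ property. Thus $S=K$.

Passing to a further subsequence, we may assume that $x^n\rightharpoonup x$ and $q(A,x^n-x)\to\gamma$. Set $u=w-Ax$. By (7), $u^n-u=-A(x^n-x)-n^{-1}x^n$. Consequently, for every $k\in K$ and every $(x',u')\in\operatorname{gra}M_k$,
$$
0\leqslant\lim\langle x^n_k-x'\mid u^n_k-u'\rangle=\langle x_k-x'\mid u_k-u'\rangle-\gamma_k.
$$
If $\gamma_k\geqslant0$, then maximality gives $(x_k,u_k)\in\operatorname{gra}M_k$, and the choice $(x',u')=(x_k,u_k)$ gives $\gamma_k=0$. Hence $\gamma\leqslant0$, and Lemma 5(iii) yields $\gamma=0$. It follows that $u\in Mx$, that is, $w\in(A+M)x$.

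*Case 2: $A(\mathcal H_U)\subset\mathcal H_U$ for some nonempty proper subset $U$ of $K$.* Set $S=K\setminus U$. Then $(Az)_S=A_Sz_S$ for every $z\in\mathcal H$, and therefore $w_S\in\operatorname{int}W(A_S,M_S)$. By induction, there exists $(x',u')\in\operatorname{gra}M_S$ such that $A_Sx'+u'=w_S$.

Apply Lemma 7 with $\rho=\|x'-u'\|$. For every $g\in\mathcal H_U$ with $\|g\|\leqslant1/\ell$, there exists $(z,s)\in D_{S,\ell}$ such that
$$
Az+s=w+x'-u'+g.
$$
Projecting onto $\mathcal H_S$ gives $(A_S+\mathrm{Id})z_S=(A_S+\mathrm{Id})x'$. Since $A_S$ is of type $P_0$, we get $z_S=x'$. Projecting onto $\mathcal H_U$ then gives $A_Uz_U+s_U=(w-Ax')_U+g$. Hence $(w-Ax')_U\in\operatorname{int}W(A_U,M_U)$. By induction, $(w-Ax')_U\in(A_U+M_U)x''$ for some $x''\in\mathcal H_U$, and so $w\in(A+M)(x'+x'')$. $\square$

We can now characterize the operators that satisfy (1).

**Theorem 9.** *For the bounded linear operator $A$, the following are equivalent:*

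*(i) $A$ is row sufficient and essentially row sufficient.*

*(ii) $\operatorname{ran}(A+M)\simeq W(A,M)$ for every $M\in\mathscr M$.*

*(iii) Formula (1) holds for every $B\in\mathscr B$.*

*(iv) Formula (1) holds whenever each factor of $B$ has the form $\lambda_k\mathrm{Id}+N_{V_k}$, where $\lambda_k\geqslant0$ and $V_k$ is a closed vector subspace of $\mathcal H_k$.*

*Proof.* (i)⇒(ii): Set $W=W(A,M)$. If $E\in\mathscr B$ has full domain, then $M+E\in\mathscr M$ and $W+\operatorname{ran}E\subset W(A,M+E)$. Hence, by Proposition 8,
$$
\operatorname{int}(W+\operatorname{ran}E)\subset\operatorname{ran}(A+M+E). \tag{8}
$$
First take $E_k=\varepsilon\,\partial\|\cdot\|$ with $\varepsilon>0$. Its range is the closed ball of radius $\varepsilon$ in $\mathcal H_k$. By (8), every point of $W$ is within distance $\varepsilon\sqrt m$ of $\operatorname{ran}(A+M)$. Thus $W\subset\overline{\operatorname{ran}}(A+M)$.

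Next, let $w\in\operatorname{rint}W$, and write the closed affine hull of $W$ as $w+V$. Let $Y$ be given by Lemma 6 and take $E=\operatorname{proj}_Y$. By the open mapping theorem, $w\in\operatorname{int}(W+Y)$. So (8) provides $(x,u)\in\operatorname{gra}M$ such that $w=Ax+u+\operatorname{proj}_Yx$. Since $Ax+u\in W$, we have $\operatorname{proj}_Yx\in V\cap Y=\{0\}$. Altogether,
$$
\operatorname{rint}W\subset\operatorname{ran}(A+M)\subset W\subset\overline{\operatorname{ran}}(A+M).
$$
The two middle sets thus have the same closure, the same closed affine hull, and the same relative interior.

(ii)⇒(iii): By $3^*$-monotonicity, $\operatorname{ran}(A+B)\subset A(\operatorname{dom}B)+\operatorname{ran}B\subset W(A,B)$. The middle set therefore shares the closure and the relative interior of the outer two.

(iii)⇒(iv): These factors are subdifferentials of proper lower semicontinuous convex functions.

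(iv)⇒(i): Suppose that $q(A^*,v)\leqslant0$ and $q_j(A^*,v)<0$ for some $j$. In Remark 3(iii) we then have $\lambda_j>0$, whence
$$
v_j\in A(\operatorname{dom}B^v)+\operatorname{ran}B^v,\quad\text{whereas}\quad v_j\notin\{v\}^\perp\supset\overline{\operatorname{ran}}(A+B^v). \tag{9}
$$
This contradicts (iv), so $A$ is row sufficient.

Now suppose that $v^n\rightharpoonup0$ and $q(A^*,v^n)\to\gamma\leqslant0$ with $\gamma\neq0$. Passing to a subsequence, we may assume that $\|v^n_k\|\to\mu_k$ for every $k$. Set $I=\{k\mid\mu_k>0\}$ and note that $\gamma_k=0$ for $k\notin I$. For $k\in I$, the unit vectors $f^n_k=v^n_k/\|v^n_k\|$ converge weakly to $0$. We may also assume that $\langle f^n_k\mid Af^n_l\rangle\to\alpha_{kl}$ for $k,l\in I$.

Call $r\in\mathbb R^I$ a *witness* if the numbers $r_k(\alpha^{\mathsf T}r)_k$ are all nonpositive and not all zero. Since $\gamma_k=\mu_k\sum_{l\in I}\alpha_{lk}\mu_l$ for $k\in I$, a witness exists. Choose a witness $r$ with minimal support, and replace $I$ by this support and $\alpha$ by the corresponding principal submatrix. After this change, no witness has a zero entry. Set $\lambda_k=-(\alpha^{\mathsf T}r)_k/r_k\geqslant0$ and $\Lambda=\operatorname{diag}(\lambda_k)_{k\in I}$. Then
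$$
(\alpha+\Lambda)^{\mathsf T}r=0\qquad\text{and}\qquad[\,\alpha\ \ \Lambda\,]\ \text{has full row rank}. \tag{10}
$$
To check the second assertion, suppose that $\alpha^{\mathsf T}t=\Lambda t=0$ with $t\neq0$. For every $\theta\in\mathbb R$, the products associated with $r-\theta t$ equal $-\lambda_kr_k^2$, so $r-\theta t$ is a witness. For a suitable $\theta$ it has a zero entry, which is impossible.

The projections of a weakly null sequence onto a fixed finite-dimensional subspace tend strongly to $0$. We can therefore choose recursively indices $n_1<n_2<\cdots$ and unit vectors $e^p_k\in\mathcal H_k$, for $k\in I$ and $p\geqslant1$, such that
$$
\|e^p_k-f^{n_p}_k\|\leqslant1/p\qquad\text{and}\qquad e^p_k\perp\big\{e^i_l,\ Ae^i_l,\ A^*e^i_l\ \big|\ l\in I,\ i<p\big\}.
$$
The matrices $\alpha^{(p)}=(\langle e^p_k\mid Ae^p_l\rangle)_{k,l\in I}$ converge to $\alpha$. By (10), there exists $p_0$ such that the matrices $[\,\alpha^{(p)}\ \ \Lambda\,]$ with $p\geqslant p_0$ have uniformly bounded right inverses.

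For $k\in I$, let $V_k$ be the closed span of $(e^p_k)_{p\geqslant p_0}$. For $k\notin I$, set $V_k=\{0\}$ and $\lambda_k=0$. Let $B$ be the corresponding operator in (iv), and set $V=\bigoplus_kV_k$. The orthonormal basis $(e^p_k)$ identifies $V$ with a Hilbert sum of copies of $\mathbb R^I$, and $\operatorname{proj}_V\circ A|_V$ with $\bigoplus_{p\geqslant p_0}\alpha^{(p)}$. Hence
$$
\begin{aligned}
A(\operatorname{dom}B)+\operatorname{ran}B&=\operatorname{ran}\Big(\bigoplus_{p\geqslant p_0}[\,\alpha^{(p)}\ \ \Lambda\,]\Big)+V^\perp=\mathcal H,\\
\operatorname{ran}(A+B)&=\operatorname{ran}\Big(\bigoplus_{p\geqslant p_0}(\alpha^{(p)}+\Lambda)\Big)+V^\perp.
\end{aligned}
$$
Since $(\alpha^{(p)}+\Lambda)^{\mathsf T}r\to0$, the adjoint of the last direct sum is not bounded below. That sum is therefore not onto $V$, and $\operatorname{ran}(A+B)\neq\mathcal H$. This contradicts (iv). $\square$

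For the closures alone, the sequential condition is not needed.

**Corollary 10.** *The operator $A$ is row sufficient if and only if*
$$
(\forall B\in\mathscr B)\quad\overline{\operatorname{ran}}(A+B)=\overline{A(\operatorname{dom}B)+\operatorname{ran}B}. \tag{11}
$$
*If $\mathcal H$ is finite-dimensional or $A$ is irreducible, this is also equivalent to the statements of Theorem 9.*

*Proof.* By (9), property (11) implies row sufficiency. In finite dimensions, essential row sufficiency is automatic. For an irreducible row sufficient $A$, it follows from Lemma 5(iii) applied to $A^*$.

It remains to show that row sufficiency implies $W(A,M)\subset\overline{\operatorname{ran}}(A+M)$ for every $M\in\mathscr M$. We use induction on $m$. Theorem 9 settles the irreducible case, so let $U$ and $S$ be as in Case 2 of Proposition 8. Let $w=Az+s$ with $(z,s)$ as in (2), and let $\varepsilon>0$. By induction, there exists $(x',u')\in\operatorname{gra}M_S$ such that $\|A_Sx'+u'-w_S\|\leqslant\varepsilon$. By the induction hypothesis for $A_U$, it suffices to prove that $(w-Ax')_U\in\overline{W(A_U,M_U)}$.

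Otherwise there exists $v\in\mathcal H_U$ such that
$$
\sup_{y\in W(A_U,M_U)}\langle v\mid y\rangle<\langle v\mid w-Ax'\rangle.
$$
Lemma 4 gives $q_k(A^*,v)\leqslant0$ for $k\in U$. Since $(w-Az_S)_U\in W(A_U,M_U)$, we also have $\langle A^*v\mid z_S-x'\rangle>0$. Hence $b=(A^*v)_S\neq0$. As $A^*(\mathcal H_S)\subset\mathcal H_S$,
$$
q_k(A^*,v-tb)=\begin{cases}q_k(A^*,v),&\text{if }k\in U;\\-t\|b_k\|^2+t^2\langle b_k\mid(A^*b)_k\rangle,&\text{if }k\in S.\end{cases}
$$
For small $t>0$, this contradicts row sufficiency. $\square$

**Remark 11.** We compare these results with earlier work.

(i) A monotone $A$ satisfies Theorem 9(i), because $\sum_kq_k(A^*,v)=\langle Av\mid v\rangle\geqslant0$. For $m=1$, row sufficiency is the same as monotonicity, so no nonmonotone bounded linear $A$ satisfies (1) for all $B\in\mathscr B$. For $m=1$ and $A=0$, Theorem 9(ii) is the Brézis–Haraux lemma in the form of [6, Corollary 5], applied to the largest admissible set. The regularization (7) is the classical one used in [4].

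(ii) When every $\mathcal H_k$ is a line, Definition 2(i) is that of [7]. There it is shown that a feasible linear complementarity problem with a row sufficient matrix is solvable. This is (1), with equality, for the single operator $B=N_{\mathbb R^m_+}$. Theorem 9 treats all $B\in\mathscr B$, allows blocks of any dimension, and gives a converse. By Tseng's theorem that recognizing column sufficient integer matrices is co-NP-complete [16], deciding (iii) of Theorem 9 for an integer matrix and scalar blocks is co-NP-complete as well.

(iii) Sandberg and Willson [14] showed that the $P_0$-matrices are those for which $A+B$ is bijective whenever the factors of $B$ are increasing homeomorphisms of $\mathbb R$; see [15] for nonsurjective factors. The $P_0$ property does not suffice for (1): the operator $(\xi_1,\xi_2)\mapsto(0,\xi_1)$ has it but is not row sufficient. In finite dimensions, existence results for variational inequalities on product sets are known under the $P_*$ condition [9, Section 3.5]. For matrices, that condition is strictly stronger than row sufficiency.

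(iv) Brézis and Nirenberg [5] obtained range formulas with a nonmonotone linear term under compactness assumptions on that term and growth restrictions on $B$. Neither is imposed here. A characterization in a similar spirit, for the bijectivity of families of exponential maps onto open polyhedral cones, is given in [12].

**Example 12.** Let $\mathcal H=\mathbb R^6$ with scalar blocks, and set $A=L^*PL$, where
$$
L\xi=(\xi_1+\xi_2,\ \xi_3+\xi_4,\ \xi_5+\xi_6)\quad\text{and}\quad P\eta=(\eta_1+3\eta_3,\ \eta_2+3\eta_1,\ \eta_3+3\eta_2).
$$
Suppose that $q(A^*,v)\leqslant0$ and set $\eta=Lv$. Adding the entries of $q(A^*,v)$ in pairs gives $\eta_i(\eta_i+3\eta_{i+1})\leqslant0$, with indices modulo $3$. A nonzero entry of $\eta$ would force the signs to alternate around a cycle of length three. Hence $\eta=0$ and $A^*v=0$, so $A$ is row sufficient and (1) holds on $\mathscr B$. For instance, if every $B_k$ is $\arctan$, then
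$$
\operatorname{ran}(A+B)=\big\{\omega\in\mathbb R^6\ \big|\ |\omega_{2i-1}-\omega_{2i}|<\pi\ \text{ for }i=1,2,3\big\}.
$$
On the other hand, $AL^*=2L^*P$, so $A$ has the eigenvalue $-1+3\sqrt3\,\mathrm i$. It is therefore monotone for no scalar product on $\mathbb R^6$.

**Example 13.** Row sufficiency alone does not imply (1). Let $\mathcal H_1=\mathcal H_2=\ell^2$, let $C\colon(\xi_n)_{n\geqslant1}\mapsto(\xi_n/n)_{n\geqslant1}$, and set $A(x_1,x_2)=(0,x_1+Cx_2)$. Then $q(A^*,v)=(\langle v_1\mid v_2\rangle,\langle v_2\mid Cv_2\rangle)$, so $A$ is row sufficient. For $B=\mathrm{Id}\times0$, the right-hand side of (1) is $\mathcal H$. The left-hand side is the proper dense subspace $\{w\mid w_2-w_1\in\operatorname{ran}C\}$.

Theorem 9 also shows that the adjoint in the Kuhn–Tucker formula [6, Example 12(ii)] can be changed only by a positive factor.

**Example 14.** Let $m=2$, and let $L\colon\mathcal H_1\to\mathcal H_2$ and $R\colon\mathcal H_2\to\mathcal H_1$ be linear and bounded. For $B_1\times B_2\in\mathscr B$, set $\mathcal K\colon(x_1,x_2)\mapsto(B_1x_1+Rx_2)\times(-Lx_1+B_2^{-1}x_2)$. Then
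$$
\operatorname{ran}\mathcal K\simeq\big(\operatorname{ran}B_1+R(\operatorname{ran}B_2)\big)\times\big(\operatorname{dom}B_2-L(\operatorname{dom}B_1)\big)
$$
holds for every $B_1\times B_2\in\mathscr B$ if and only if $R=cL^*$ for some $c>0$.

*Proof.* Inversion preserves maximal monotonicity and $3^*$-monotonicity. The stated property is thus Theorem 9(iii) for $A(x_1,x_2)=(Rx_2,-Lx_1)$, and
$$
q(A^*,v)=\big(-\langle Lv_1\mid v_2\rangle,\ \langle R^*v_1\mid v_2\rangle\big).
$$
If $R=cL^*$ with $c>0$, then $c\,q_1(A^*,\cdot)+q_2(A^*,\cdot)=0$, which gives Theorem 9(i). Conversely, row sufficiency at $(\pm v_1,v_2)$ shows that $\langle Lv_1\mid v_2\rangle$ and $\langle R^*v_1\mid v_2\rangle$ always have the same sign. Hence $\ker R^*=\ker L$, and $R^*v_1$ is a positive multiple of $Lv_1$ for every $v_1$. Every nonzero vector of $\operatorname{ran}L$ is then an eigenvector of the linear map $Lv_1\mapsto R^*v_1$, which must be a positive multiple of the identity. $\square$

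We next ask when Theorem 9 goes beyond what [6, Theorem 8] gives after a change of weights. Let every $\mathcal H_k$ be a copy of a real Hilbert space $\mathcal G$ of dimension $d\in\{1,2,\dots\}\cup\{+\infty\}$, and let
$$
(\forall k\in K)\quad(Ax)_k=\sum_{l\in K}a_{kl}x_l,\quad\text{where}\quad a\in\mathbb R^{m\times m}. \tag{12}
$$
Then $A$ is irreducible if and only if the matrix $a$ is. Call $a$ *diagonally semistable* if $\Delta a$ is monotone for some diagonal matrix $\Delta$ with positive entries $\delta_k$. Equivalently, $a\Delta^{-1}$ is monotone. In that case $A$ is monotone for the scalar product $\sum_k\delta_k\langle x_k\mid y_k\rangle$. This scalar product affects neither $\mathscr B$ nor $\simeq$, so (1) follows from [6, Theorem 8].

**Theorem 15.** *In the setting of (12), the following hold:*

*(i) Suppose that $m<(d+1)(d+2)/2$ and that $a$ is irreducible. Then (1) holds for every $B\in\mathscr B$ if and only if $a$ is diagonally semistable.*

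*(ii) Suppose that $m\geqslant(d+1)(d+2)/2$. Then there exists an irreducible matrix $a$ which is not diagonally semistable and for which (1) holds for every $B\in\mathscr B$.*

*Proof.* If $X$ is the Gram matrix of $v_1,\dots,v_m\in\mathcal G$, then
$$
q_k(A^*,v)=(Xa)_{kk}. \tag{13}
$$
These Gram matrices are exactly the symmetric positive semidefinite matrices of rank at most $d$.

(i): Sufficiency was noted above. Suppose that (1) holds on $\mathscr B$, so that $A$ is row sufficient. We use the following theorem of Barvinok [2] and Pataki [13]: if $m$ linear equations have a symmetric positive semidefinite solution, then they have one whose rank $r$ satisfies $r(r+1)/2\leqslant m$. Under our hypothesis, this forces $r\leqslant d$. By (13), the set of values of $q(A^*,\cdot)$ is therefore the convex cone
$$
\big\{\big((Xa)_{kk}\big)_{k\in K}\ \big|\ X\succeq0\big\}.
$$
This cone misses the open negative orthant. Separation yields a nonzero matrix $\Lambda=\operatorname{diag}(\lambda_k)$, with $\lambda_k\geqslant0$, such that $\operatorname{tr}(Xa\Lambda)\geqslant0$ for every $X\succeq0$. In other words, $a\Lambda+\Lambda a^{\mathsf T}\succeq0$.

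If $\lambda_k=0$, then the $k$th diagonal entry of this matrix vanishes, and hence so does its $k$th row. Thus $a_{kl}\lambda_l=0$ for every $l$. With $S=\{l\mid\lambda_l>0\}$, this gives $A(\mathcal H_S)\subset\mathcal H_S$. By irreducibility, $S=K$, and we take $\Delta=\Lambda^{-1}$.

(ii): Here $d$ is finite. Choose pairwise noncollinear unit vectors $p_1,\dots,p_m\in\mathbb R^{d+1}$ which include the standard basis vectors $e_i$ and the vectors $(e_i+e_j)/\sqrt2$ with $i<j$. Let $P$ be the $m\times(d+1)$ matrix with these rows, and set $p_{m+1}=(-1)^{m+1}p_1$. The matrix
$$
Q\colon\mathbb R^m\to\mathbb R^m\colon\eta\mapsto\big(\eta_2,\dots,\eta_m,(-1)^{m+1}\eta_1\big)
$$
is orthogonal and does not have $-1$ as an eigenvalue. Hence $(\mathrm{Id}-Q)(\mathrm{Id}+Q)^{-1}$ is well defined and skew. Let $\Pi$ be the projector onto the orthogonal complement of $\operatorname{ran}((\mathrm{Id}+Q)P)$, and define $a_0$ by
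$$
a_0^{\mathsf T}=(\mathrm{Id}-Q)(\mathrm{Id}+Q)^{-1}+\Pi.
$$
Let $\Xi$ be any matrix with $d+1$ rows, and set $v=(\mathrm{Id}+Q)P\Xi$. Then $a_0^{\mathsf T}v=(\mathrm{Id}-Q)P\Xi$, and therefore
$$
(\forall k\in K)\quad(vv^{\mathsf T}a_0)_{kk}=\|\Xi^{\mathsf T}p_k\|^2-\|\Xi^{\mathsf T}p_{k+1}\|^2. \tag{14}
$$

Identify $\mathcal H$ with the space of $m\times d$ matrices, the blocks being the rows, and set
$$
\Omega=\Big\{a\in\mathbb R^{m\times m}\ \Big|\ (\forall v\in\mathcal H\setminus\{0\})\ \max_{k\in K}(vv^{\mathsf T}a)_{kk}>0\Big\}.
$$
This set is open because the unit sphere of $\mathcal H$ is compact. By (13) and Corollary 10, formula (1) holds on $\mathscr B$ for every $a\in\Omega$.

We claim that $a_0\in\Omega$. Suppose that $(vv^{\mathsf T}a_0)_{kk}\leqslant0$ for every $k$. These numbers add up to $\|\Pi v\|^2$, so they all vanish and $v=(\mathrm{Id}+Q)P\Xi$ for some $(d+1)\times d$ matrix $\Xi$. By (14), $p_k^{\mathsf T}\Xi\Xi^{\mathsf T}p_k$ does not depend on $k$. By the choice of the vectors $p_k$, the matrix $\Xi\Xi^{\mathsf T}$ is then a multiple of the identity of $\mathbb R^{d+1}$. Its rank is at most $d$, so $\Xi=0$ and $v=0$. This proves the claim.

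Now take for $\Xi$ the identity of $\mathbb R^{d+1}$ in (14), and let $X=vv^{\mathsf T}\succeq0$ be the resulting matrix. For every $k$, we have $(Xa_0)_{kk}=0$ and $X_{kk}=\|p_k+p_{k+1}\|^2>0$. The open set
$$
\big\{a\in\Omega\ \big|\ (\forall k\in K)\ (Xa)_{kk}<0\big\}
$$
thus contains $a_0-\varepsilon\mathrm{Id}$ for small $\varepsilon>0$. Hence it contains a matrix $a$ without zero entries, which is irreducible. For every positive diagonal $\Delta$ we have $\operatorname{tr}(Xa\Delta^{-1})<0$, so $a\Delta^{-1}$ is not monotone. $\square$

**Remark 16.**

(i) If $\mathcal G$ is infinite-dimensional, then [6, Theorem 8], after reweighting, already covers every irreducible matrix for which (1) holds on $\mathscr B$. For $d=1,2,3$, further irreducible matrices first appear at $m=3,6,10$, respectively.

(ii) Irreducibility is needed in Theorem 15(i). For $a=\left(\begin{smallmatrix}0&0\\1&1\end{smallmatrix}\right)$ we have $q(A^*,v)=(\langle v_1\mid v_2\rangle,\|v_2\|^2)$. Thus Theorem 9(i) holds for every $d$, although $a$ is not diagonally semistable.

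(iii) The use of positive semidefinite matrices to test diagonal stability is due to Barker, Berman, and Plemmons [1]; see also [11]. A comparable dependence of scaling tests on the number of blocks is known for the structured singular value [8].

Finally, Theorem 9 does not extend to nonlinear operators through a pointwise condition on the derivative.

**Example 17.** On $\mathbb R^2$ with scalar blocks, let $G(\xi_1,\xi_2)=(\xi_1,\ \sin\xi_1+e^{\xi_2})$ and $B=\mathrm{Id}\times0$. Every derivative of $G$ is triangular with positive diagonal entries, hence row sufficient. Nevertheless,
$$
\operatorname{ran}(G+B)=\big\{\omega\in\mathbb R^2\ \big|\ \omega_2>\sin(\omega_1/2)\big\}\quad\text{and}\quad G(\operatorname{dom}B)+\operatorname{ran}B=\mathbb R\times\left]-1,+\infty\right[
$$
have different closures.
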